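# Constrained Minimum-Variance Portfolios under Gaussian Returns: Exact Distribution and a Monotone Upper Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

We find the exact finite-sample distribution of the sample minimum-variance portfolio under arbitrary closed convex constraints, for independent Gaussian returns and at least as many degrees of freedom as assets. It is the distribution of a portfolio computed from the true covariance matrix and one spurious vector of expected returns. In this setting, each additional observation stochastically reduces the out-of-sample variance, and the relative loss from estimation is largest when the feasible set is affine. For polyhedral constraints, an explicit multiple of the in-sample variance is exactly unbiased for the out-of-sample variance obtained with two more observations. Its expectation is an upper bound on the true optimal value, is nonincreasing in the sample size $n$, and converges at rate $1/n$. We also give confidence intervals for polyhedral problems with any number of Gaussian assets, and extend the monotonicity to convex penalties on the sample standard deviation.

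*Keywords:* Portfolio optimization, optimizer's curse, sample average approximation, Wishart distribution, risk monotonicity

## 1. Introduction

A portfolio that minimizes the sample variance looks safer than it is. In expectation, its in-sample variance lies below the true optimal value and its out-of-sample variance lies above it. For Gaussian returns and linear equality constraints, both effects are known exactly because the portfolio has a closed form. A ban on short sales removes that closed form, since the data then decide which assets are held.

Mitchell & Nguyen (n.d.) study such a long-only problem through a conditional value-at-risk (CVaR) robustification. The sample average approximation (SAA) gives a lower bound in expectation that increases with the sample size (Mak et al. (1999)). They seek its counterpart: a quantity computed from the same data whose expectation lies above the optimal value and decreases to it. Their proposal is to discard the most favorable scenario. However, the proof of their Proposition 6 treats the optimizer as independent of the data, and the inequality can fail even for Gaussian returns (Section 3.2).

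In this paper, we obtain such a bound for the Gaussian variance problem. Suppose that the long-only portfolio, estimated from $n$ observations on $d\le n$ assets, holds $h$ of them. Then the bound is
$$
U_n=\frac{n(n+1)}{(n-h+1)(n-h+2)}\;v^n_{\rm SAA}.
$$
Its monotonicity comes from our main theorem, which gives the law of the sample portfolio for every closed convex feasible set. The theorem replaces the entire random covariance matrix by a single random vector, with no approximation error.

### 1.1. Literature

Exact distributions under equality constraints are given by Okhrin & Schmid (2006) and Kan & Smith (2008). El Karoui (2010) studies risk underestimation in high dimensions. For long-only portfolios, Jagannathan & Ma (2003) explain why constraints can reduce sampling error, Basak et al. (2009) estimate the out-of-sample variance by a jackknife, and Kondor et al. (2017) compute large-portfolio limits by the replica method. We are not aware of an exact law for general convex constraints.

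The closest method is the convex Gaussian min-max theorem (Gordon (1988), Stojnic (2013), Thrampoulidis et al. (2015)). It compares an optimization problem involving a Gaussian matrix with an auxiliary problem involving Gaussian vectors. Han (2023) obtains risk asymptotics for convex constrained least squares in this line of work. The form of our auxiliary problem comes from this literature. Those results compare optimal values through probability inequalities and locate the solution approximately. We show that, with a particular dependent scaling, the two solutions are equal in law.

Degrees-of-freedom corrections resembling $U_n$ are classical for a fixed set of regressors (Breiman & Freedman (1983)). For data-dependent active sets, Bellec (2023) proves approximate versions with error bounds. Our identity has no error term.

Another stream of research asks whether more data can hurt. Loog et al. (2019) show that it can, even for least squares. Mhammedi (2021) and Bousquet et al. (2022) obtain forms of monotonicity by modifying the learning rule. Nakkiran et al. (2021) prove monotonicity in expectation for optimally tuned ridge regression with isotropic Gaussian features. Our result concerns the unmodified optimizer, allows every positive definite covariance matrix and closed convex constraint set, and holds in stochastic order.

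Our starting calculation is a Kac–Rice formula (Azaïs & Wschebor (2009)). The Wishart decomposition of the Hessian is familiar from chi-square random fields (Worsley (1994)). Studying an estimator jointly with its subgradient follows Zhou (2014), who considers fixed designs.

### 1.2. Summary of main contributions

All results assume Gaussian returns.

- For $n\ge d$ and any closed convex feasible set, we identify the law of the sample portfolio (Theorem 2). We deduce stochastic monotonicity and a sharp bound on the loss from estimation (Theorem 3).
- For $n\ge d$ and polyhedral constraints, we give a closed-form upper bound in expectation that is monotone in $n$ (Theorem 4).
- For polyhedral problems and any $n$ and $d$, we give explicit confidence bounds for the out-of-sample variance (Theorem 5).
- We extend monotonicity to convex penalties when $n\ge d$. For polyhedral constraints we extend it to $n<d$, counting a zero in-sample variance as a failure (Theorem 6).

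Section 2 derives the distribution, Section 3 applies it, and Section 4 concludes. The longer proofs are in the appendices.

### 1.3. Notations

Let $\xi_1,\xi_2,\dots$ be independent $\mathcal N(0,\Sigma)$ vectors in $\mathbb R^d$, where $\Sigma$ is unknown and positive definite. Put $S_n=\sum_{i=1}^n\xi_i\xi_i^\top$. If the mean is also unknown, the centered scatter matrix of $n+1$ observations has the same law.

The feasible set $\mathcal X$ is a nonempty closed convex subset of $H=\{x:1^\top x=1\}$. Its dimension is $p\le d-1$. Define
$$
F(x)\triangleq x^\top\Sigma x,\qquad v^*\triangleq\min_{x\in\mathcal X}F(x),\qquad v^n_{\rm SAA}\triangleq\min_{x\in\mathcal X}\frac1n x^\top S_nx .
$$
We write $Y\le_{\rm st}Z$ if $\mathbb P(Y>t)\le\mathbb P(Z>t)$ for all $t$. The standard Gaussian density on $\mathbb R^d$ is $\varphi$.

## 2. Constrained minimum-variance portfolios

### 2.1. Problem setup

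Let $g$ be a closed convex function that is bounded below, is finite exactly on $\mathcal X$, and does not depend on $n$. We consider
$$
\hat x_n\in\arg\min_x\Big\{\sqrt{x^\top S_nx}+g(x)\Big\},\qquad V_n\triangleq\hat x_n^\top S_n\hat x_n,\qquad R_n\triangleq F(\hat x_n). \tag{1}
$$
Thus $R_n$ is the out-of-sample variance. In the *constrained case*, $g=0$ on $\mathcal X$, so $\hat x_n$ is the SAA portfolio and $V_n=nv^n_{\rm SAA}$.

If $n\ge d$, the first term in (1) is almost surely coercive and strictly convex on $H$. The minimizer is then unique and $V_n>0$. If $g$ is polyhedral, a minimizer exists for every $n$. Indeed, with $S_n=A^\top A$, the image of the epigraph of $g$ under $(x,t)\mapsto(Ax,t)$ is a polyhedron on which $(z,t)\mapsto\|z\|+t$ is coercive.

The setup allows estimated return constraints. Given $M$ independent Gaussian data sets of size $N$ with common covariance $\Sigma$, the pooled scatter matrix has the law of $S_n$ with $n=M(N-1)$. It is independent of the $M$ sample means. Conditional on those means, the CVaR return constraint of Mitchell & Nguyen (n.d.) is a fixed polyhedral constraint, and our results apply whenever it is feasible. Comparisons between sample sizes always hold the feasible set fixed.

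The proofs use only that $H$ is an affine hyperplane missing the origin. Taking $x=(1,-\beta)$ therefore covers constrained least squares and the square-root lasso for jointly Gaussian data, with $R_n$ the prediction error. The true regression vector need not be feasible.

### 2.2. The joint density of the portfolio and its gradient

In this subsection and in the appendices, we replace $x$ by $\Sigma^{1/2}x$, so that $\Sigma=I$.

Let $g$ be polyhedral, that is, a maximum of finitely many affine functions restricted to a polyhedron. Group the points of $\mathcal X$ by their active affine pieces and active constraints. This partitions $\mathcal X$ into finitely many relatively open cells $C$. Let $T$ be the direction space of $C$, $P$ the orthogonal projection onto $T$, and $k=\dim T$.

On $C$, the set $N_C\triangleq-\partial g(x)$ is constant. Its direction space is spanned by the active normals and the differences of active gradients, so it equals $T^\perp$. We give $\Gamma\triangleq\bigcup_C C\times N_C$ the product Lebesgue measure on each piece. For $(x,y)\in\Gamma$, put
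$$
r=\|x\|,\qquad \bar x=x/r,\qquad \chi=\bar x^\top y,\qquad J=1-\|P\bar x\|^2>0 .
$$
Finally, define
$$
c_j=\int_0^\infty t^je^{-t^2/2}dt,\qquad a_n(t)=\frac{2c_n}{(n-1)!}\,t^{n-1}.
$$
We have $c_j=2^{(j-1)/2}\,\Gamma(\frac{j+1}{2})$, $c_{j+2}=(j+1)c_j$, and $c_{n-1}c_n=(n-1)!\sqrt{\pi/2}$.

**Proposition 1.** *Let $g$ be polyhedral and $n\ge1$. Almost surely, either every minimizer of (1) has zero sample variance, or the minimizer is unique and $V_n>0$. On the latter event, the pair $(\hat x_n,\,S_n\hat x_n/\sqrt{V_n})$ has the subprobability density*
$$
\pi_n(x,y)=\varphi(y)\,J\,r^{-k}\,a_n^{(k)}(\chi)\,\mathbf 1\{\chi>0\} \tag{2}
$$
*on $\Gamma$, where $a_n^{(k)}$ is the $k$-th derivative of $a_n$.*

Let $k_n$ be the dimension of the cell containing $\hat x_n$. In the constrained case, it is the dimension of the smallest face of $\mathcal X$ containing $\hat x_n$. On the simplex, it is the number of assets held minus one. By (2), $k_n<n$ almost surely when $V_n>0$.

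### 2.3. Reformulation with a single random vector

We return to the original coordinates. Let $\gamma_1,\gamma_2,\dots$ be independent standard normal variables, and put
$$
\eta=\Sigma^{1/2}(\gamma_1,\dots,\gamma_d)^\top,\qquad \rho_n=\big(\gamma_1^2+\dots+\gamma_{n+1}^2\big)^{1/2}.
$$

**Theorem 2.** *Consider the constrained case, with any closed convex $\mathcal X\subseteq H$ and $n\ge d$. Then $\hat x_n$ has the same distribution as*
$$
\tilde x_n\triangleq\arg\min_{x\in\mathcal X}\Big\{\rho_n\sqrt{x^\top\Sigma x}-\eta^\top x\Big\}. \tag{3}
$$

An investor who estimates the covariance matrix therefore behaves, in distribution, like one who knows it but believes in the expected returns $\eta/\rho_n$. The dependence between $\eta$ and $\rho_n$ matters. It gives $\|\Sigma^{-1/2}\eta\|<\rho_n$, so (3) has a unique solution even when $\mathcal X$ is unbounded.

## 3. Finite-sample analysis

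### 3.1. The out-of-sample variance

The sample size enters (3) only through the increasing scalar $\rho_n$. This allows pathwise comparisons.

**Theorem 3.** *Under the assumptions of Theorem 2,*
$$
R_{n+1}\ \le_{\rm st}\ R_n\ \le_{\rm st}\ v^*\Big(1+\frac{\chi^2_p}{\chi^2_{n+1-p}}\Big), \tag{4}
$$
*where the two chi-square variables are independent. The second relation is an equality in law if $\mathcal X$ is affine. In particular, for $n>p+1$,*
$$
\mathbb E[R_n]\le\frac{n-1}{n-1-p}\,v^* .
$$

The right side of (4) is the classical law under equality constraints. Measured against its own optimum, no convex problem of the same dimension loses more from estimation.

### 3.2. An upper bound in expectation

We first show that discarding one scenario is not enough. Take the simplex, $\Sigma=I$, and $M$ independent unbiased Wishart estimates with $N<d-1$ degrees of freedom each, so that $n=MN$. Let $v^{M-1}_{\rm DCVaR}$ be the minimal average of the $M-1$ largest estimated variances. Since variances are nonnegative,
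$$
v^{M-1}_{\rm DCVaR}\le \frac{M}{M-1}\,v^n_{\rm SAA}.
$$
As $M\to\infty$, the sign constraints are slack outside an event of exponentially small probability. Without them, $V_n$ has the law of $v^*\chi^2_{n-d+1}$. Bounding $V_n$ on the exceptional event by its value at equal weights gives
$$
\mathbb E\big[v^{M-1}_{\rm DCVaR}\big]\le\Big(1-\frac{d-1-N}{NM}+o(1/M)\Big)v^*.
$$
This is below $v^*$ for large $M$.

To obtain a valid correction, define
$$
w(m,k)\triangleq\frac{m+1}{(m-k)(m-k+1)}\quad(m>k),\qquad U_n\triangleq w(n,k_n)\,V_n .
$$
Computing $U_n$ requires only the solution of (1).

**Theorem 4.** *Let $g$ be polyhedral and $n\ge d$. Then*
$$
\mathbb E[U_n]=\mathbb E[R_{n+2}]\qquad\text{and}\qquad \mathbb E[U_n/R_n]=1. \tag{5}
$$
*In the constrained case,*
$$
\mathbb E[v^n_{\rm SAA}]\ \le\ v^*\ \le\ \mathbb E[U_{n+1}]\ \le\ \mathbb E[U_n]\ \le\ \Big(1+\frac{p}{n+1-p}\Big)v^*, \tag{6}
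$$
*and the last inequality is an equality if $\mathcal X$ is affine.*

*Proof.* On a cell of dimension $k<m$, formula (2) and $c_{m+2}=(m+1)c_m$ give
$$
\pi_{m+2}=\chi^2\,w(m,k)\,\pi_m. \tag{7}
$$
At the solution, $r^2=R_n$ and $\chi^2=V_n/R_n$. Every cell has $k\le d-1<n$, so
$$
\mathbb E[U_n]=\int_\Gamma r^2\chi^2w(n,k)\,\pi_n=\int_\Gamma r^2\,\pi_{n+2}=\mathbb E[R_{n+2}].
$$
Omitting the factor $r^2$ gives the second identity. The first inequality in (6) follows by evaluating the sample objective at the true optimizer. The others follow from (5), Theorem 3, and $R_{n+3}\ge v^*$. □

Identity (7) explains why the data-dependent choice of assets needs no further correction. The ratio $U_n/R_n$ is the likelihood ratio between the sample sizes $n+2$ and $n$.

### 3.3. Confidence intervals

Iterating (7) gives confidence bounds, including when the assets outnumber the observations.

**Theorem 5.** *Let $g$ be polyhedral. Fix integers $n,j\ge1$ and $\delta\in(0,1)$. For every $d$ and $\Sigma$,*
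$$
\mathbb P\Big(V_n>0,\ \ R_n<\delta^{1/j}\,w(n+2j,k_n)\,V_n\Big)\le\delta,
$$
$$
\mathbb P\Big(V_n>0,\ \ k_n<n-2j,\ \ R_n>\delta^{-1/j}\,w(n-2j,k_n)\,V_n\Big)\le\delta .
$$

*Proof.* The function $w(m,k)=\frac1{m-k}\big(1+\frac{k}{m-k+1}\big)$ decreases in $m$. Hence (7) gives
$$
\pi_{n+2j}\ge\big(\chi^2w(n+2j,k)\big)^j\pi_n\quad(k<n),\qquad
\pi_n\le\big(\chi^2w(n-2j,k)\big)^j\pi_{n-2j}\quad(k<n-2j).
$$
Thus $\pi_n\le\delta\pi_{n+2j}$ on the first event, and $\pi_n\le\delta\pi_{n-2j}$ on the second. Each density has mass at most one. □

Report the lower limit $0$ if $V_n=0$, and the upper limit $+\infty$ if $V_n=0$ or $k_n\ge n-2j$. The resulting interval covers $R_n$ with probability at least $1-2\delta$. Its upper limit is also a $1-\delta$ confidence bound for $v^*$.

To see its width, take $\delta\le1/2$ and $j=\lceil\sqrt{n\log(1/\delta)}\rceil$. If $k_n\le(1-\epsilon)n$ and $4j\le\epsilon n$, both limits are within a factor $\exp\big(O(\epsilon^{-1}\sqrt{\log(1/\delta)/n})\big)$ of $U_n$. The implied constant is absolute.

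### 3.4. Robust portfolios and short samples

Theorem 2 does not cover penalties or $n<d$. A separate argument gives monotonicity in these cases.

**Theorem 6.** *Assume either that (i) $n\ge d$ and $g$ is any function allowed in Section 2.1, or that (ii) $n\ge1$ and we are in the constrained case with $\mathcal X$ polyhedral. Then, for every $t$,*
$$
\mathbb P(V_n>0,\ R_n\le t)\ \le\ \mathbb P(V_{n+1}>0,\ R_{n+1}\le t).
$$

In case (i), this says $R_{n+1}\le_{\rm st}R_n$. The Wasserstein robust objective of Blanchet et al. (2022) reduces to the sample standard deviation plus a norm of $x$ multiplied by the square root of the transport budget. With a fixed feasible set and a budget proportional to $1/n$, it has the form (1). More data therefore never hurt this robust portfolio once $n\ge d$.

## 4. Conclusions

For Gaussian returns and $n\ge d$, covariance estimation error in a convex constrained minimum-variance problem is equivalent in law to one random linear perturbation. The out-of-sample variance is consequently monotone in the sample size, and the classical affine problem is the worst case in relative terms. For polyhedral constraints, the in-sample value and the dimension of the optimal face give a monotone upper bound in expectation and finite-sample confidence intervals.

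The arguments use both normality and convexity. They do not cover general return distributions, cardinality constraints, or general stochastic programs.

## References

Azaïs, J.-M., & Wschebor, M. (2009). *Level Sets and Extrema of Random Processes and Fields*. Wiley.

Basak, G. K., Jagannathan, R., & Ma, T. (2009). Jackknife estimator for tracking error variance of optimal portfolios. *Management Science*, *55*, 990–1002.

Bellec, P. C. (2023). Out-of-sample error estimation for M-estimators with convex penalty. *Information and Inference*, *12*, 2782–2817.

Blanchet, J., Chen, L., & Zhou, X. Y. (2022). Distributionally robust mean-variance portfolio selection with Wasserstein distances. *Management Science*, *68*, 6382–6410.

Bousquet, O., Daniely, A., Kaplan, H., Mansour, Y., Moran, S., & Stemmer, U. (2022). Monotone learning. arXiv:2202.05246.

Breiman, L., & Freedman, D. (1983). How many variables should be entered in a regression equation? *Journal of the American Statistical Association*, *78*, 131–136.

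El Karoui, N. (2010). High-dimensionality effects in the Markowitz problem and other quadratic programs with linear constraints: Risk underestimation. *The Annals of Statistics*, *38*, 3487–3566.

Gordon, Y. (1988). On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$. In *Geometric Aspects of Functional Analysis* (pp. 84–106). Springer.

Han, Q. (2023). Noisy linear inverse problems under convex constraints: Exact risk asymptotics in high dimensions. *The Annals of Statistics*, *51*, 1611–1638.

Jagannathan, R., & Ma, T. (2003). Risk reduction in large portfolios: Why imposing the wrong constraints helps. *The Journal of Finance*, *58*, 1651–1683.

Kan, R., & Smith, D. R. (2008). The distribution of the sample minimum-variance frontier. *Management Science*, *54*, 1364–1380.

Kondor, I., Papp, G., & Caccioli, F. (2017). Analytic solution to variance optimization with no short positions. *Journal of Statistical Mechanics*, 123402.

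Loog, M., Viering, T., & Mey, A. (2019). Minimizers of the empirical risk and risk monotonicity. arXiv:1907.05476.

Mak, W.-K., Morton, D. P., & Wood, R. K. (1999). Monte Carlo bounding techniques for determining solution quality in stochastic programs. *Operations Research Letters*, *24*, 47–56.

Mhammedi, Z. (2021). Risk-monotonicity in statistical learning. arXiv:2011.14126.

Mitchell, D., & Nguyen, P. A. (n.d.). Conditional value-at-risk robust optimization. Preprint.

Nakkiran, P., Venkat, P., Kakade, S., & Ma, T. (2021). Optimal regularization can mitigate double descent. *International Conference on Learning Representations*.

Okhrin, Y., & Schmid, W. (2006). Distributional properties of portfolio weights. *Journal of Econometrics*, *134*, 235–256.

Stojnic, M. (2013). A framework to characterize performance of LASSO algorithms. arXiv:1303.7291.

Thrampoulidis, C., Oymak, S., & Hassibi, B. (2015). Regularized linear regression: A precise analysis of the estimation error. *Conference on Learning Theory*.

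Worsley, K. J. (1994). Local maxima and the expected Euler characteristic of excursion sets of $\chi^2$, $F$ and $t$ fields. *Advances in Applied Probability*, *26*, 13–42.

Zhou, Q. (2014). Monte Carlo simulation for lasso-type problems by estimator augmentation. *Journal of the American Statistical Association*, *109*, 1495–1516.

## Appendix A. Proof of Proposition 1

*Proof.* Write $S_n=A^\top A$, where $A$ is an $n\times d$ standard Gaussian matrix. For $x\in H$ with $Ax\ne0$, put
$$
\omega=\frac{Ax}{\|Ax\|},\qquad y=A^\top\omega,\qquad B=A-\omega y^\top .
$$
Then $Bx=0$, $B^\top\omega=0$, and $\|Ax\|=x^\top y=r\chi$. The gradient of $\|Ax\|$ is $y$, and its Hessian is $B^\top B/(r\chi)$. Such a point $x\in C$ is a minimizer exactly when $y\in N_C$.

*The law at a fixed $x$.* The vector $A\bar x=\chi\omega$ is standard Gaussian and independent of the restriction of $A$ to $x^\perp$. Given $A\bar x$, the components of this restriction along $\omega$ and along $\omega^\perp$ are independent and standard Gaussian. Hence $y=\chi\bar x+Z$, where $\chi$ has the chi distribution with $n$ degrees of freedom and $Z$ is an independent standard Gaussian vector in $x^\perp$. On $\{\chi>0\}$, the density of $y$ is
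$$
\varphi(y)\sqrt{2\pi}\,\chi^{n-1}/c_{n-1}=\varphi(y)\,a_n(\chi). \tag{A.1}
$$
The matrix $B^\top B$ is independent of $y$ and is Wishart with $n-1$ degrees of freedom and scale $I-\bar x\bar x^\top$. The compression of this scale matrix to $T$ has determinant $J$. Therefore
$$
\mathbb E\det\big(PB^\top B|_T\big)=(n-1)(n-2)\cdots(n-k)\,J. \tag{A.2}
$$
The product equals one for $k=0$ and zero for $k\ge n$.

*Change of variables.* Since $Bx=0$, the matrix $B$ is determined by its restriction $B_0$ to the direction space of $H$. The pair $\zeta=(\omega,B_0)$ ranges over a manifold $\mathcal M$ of dimension $(n-1)d$ that does not depend on $x$. For each $x$, the map $\Psi_x(y,\zeta)=\omega y^\top+B$ is a diffeomorphism from $\{x^\top y>0\}\times\mathcal M$ onto $\{A:Ax\neq0\}$. It is jointly smooth in all its arguments.

Now let $x$ vary, and define $\Xi(x,y,\zeta)=\Psi_x(y,\zeta)$ for $(x,y)\in C\times N_C$ with $x^\top y>0$. Its domain has dimension $nd$. The preimages of $A$ correspond exactly to the minimizers in $C$ with $Ax\ne0$.

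Write $\partial_xy$ and $\partial_x\zeta$ for derivatives at fixed $A$. The composition $D\Psi_x^{-1}\circ D\Xi$ acts on $\dot x\in T$, $\dot y\in T^\perp$, and $\dot\zeta$ by
$$
(\dot x,\dot y,\dot\zeta)\mapsto\big(\dot y-(\partial_xy)\dot x,\ \dot\zeta-(\partial_x\zeta)\dot x\big).
$$
This map is block triangular, and $\partial_xy$ is the Hessian above. Consequently,
$$
|\det D\Xi|=|\det D\Psi_x|\;\frac{\det(PB^\top B|_T)}{(r\chi)^k}.
$$
Apply the area formula to $\Xi$, weighted by the Gaussian density of $A$, and integrate out $\zeta$ using (A.1) and (A.2). For every Borel function $\psi\ge0$,
$$
\mathbb E\sum_{\substack{x\in C\text{ minimizer}\\ Ax\ne0}}\psi(x,y)=\int_{C\times N_C}\psi\,\pi_n . \tag{A.3}
$$

*Uniqueness.* By the area formula, $\Xi$ maps null sets, and the set where its Jacobian vanishes, to null sets. Thus, almost surely, every minimizer $x$ with $Ax\ne0$ has $y$ in the relative interior of $N_C$ and a Hessian that is positive definite on $T$.

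Suppose $x'\neq x$ is another minimizer. Both convex terms in (1) are then affine on $[x,x']$, so $g(x')-g(x)=-y^\top(x'-x)$. Also, $g(x')-g(x)\ge-y'^\top(x'-x)$ for every $y'\in N_C$. Since $y$ is relatively interior, $x'-x$ is orthogonal to the direction space of $N_C$ and so lies in $T$. This contradicts positive definiteness. The sums in (A.3) therefore have at most one term over all cells, which proves the proposition. □

## Appendix B. Proof of Theorem 2

*Proof.* First let $\mathcal X$ be polyhedral. Each $N_C$ is then a cone in $T^\perp$. Write $y=t\nu$ with $t>0$ and $\|\nu\|=1$, so that $dy=t^{d-k-1}dt\,d\nu$. Put $b=\bar x^\top\nu$. We compare the laws of $(x,\nu)$ in the two problems. All proportionality constants below depend only on $n$ and $d$.

For the sample portfolio, we integrate (2) over $t$, using $\chi=tb$. The density of $(x,\nu)$ is proportional to
$$
Jr^{-k}\,\frac{b^{\,n-1-k}}{(n-1-k)!}\;c_{n+d-2-2k}\,\mathbf 1\{b>0\},
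$$
and hence to
$$
Jr^{-k}\,b^{\,n-1-k}\;\frac{2^{-k}\,\Gamma\big(\frac{n+d-1}2-k\big)}{\Gamma(n-k)}\,\mathbf 1\{b>0\}. \tag{B.1}
$$

Problem (3) minimizes $\|x\|-\theta^\top x$, where $\theta=(\gamma_1,\dots,\gamma_d)^\top/\rho_n$. This vector consists of the first $d$ coordinates of a uniform point on the unit sphere of $\mathbb R^{n+1}$. Its density on the open unit ball is proportional to
$$
(1-\|\theta\|^2)^{s-1},\qquad s=\tfrac12(n+1-d)>0 .
$$
The optimality condition is $\theta=\bar x-y$ with $(x,y)\in\Gamma$. By existence and uniqueness of the minimizer, each $\theta$ in the ball has exactly one such representation.

On $C\times N_C$, the map $(x,y)\mapsto\bar x-y$ has a block triangular derivative, with diagonal blocks $r^{-1}P(I-\bar x\bar x^\top)|_T$ and $-I_{T^\perp}$. Its absolute Jacobian is $Jr^{-k}$. Moreover, $1-\|\theta\|^2=t(2b-t)$. The density of $(x,\nu)$ for problem (3) thus vanishes for $b\le0$. For $b>0$, it is proportional to
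$$
Jr^{-k}\int_0^{2b}t^{\,s+d-k-2}(2b-t)^{s-1}dt
=Jr^{-k}\,(2b)^{n-1-k}\;\frac{\Gamma(s)\,\Gamma\big(\frac{n+d-1}2-k\big)}{\Gamma(n-k)} .
$$
This is (B.1) times a constant that is the same for all cells. Both laws have total mass one because $n\ge d$, so they are equal.

We pass to general sets by an approximation that also applies to penalties. Choose points $(z_i,g(z_i))$ dense in the graph of $g$. Let $g_j$ be the lower convex envelope of the first $j$ points, equal to $+\infty$ off the convex hull of $z_1,\dots,z_j$. It is polyhedral, and $g_j\ge g$. In the constrained case, it is the indicator of a polytope.

Let $Q$ be continuous, coercive, and strictly convex on $H$. Then
$$
\min(Q+g)\le\min(Q+g_j)\le\min_{i\le j}(Q+g)(z_i)\longrightarrow\min(Q+g).
$$
The minimizers of $Q+g_j$ therefore form a bounded minimizing sequence for $Q+g$. By lower semicontinuity and uniqueness, they converge to its minimizer. Applying this almost surely to $Q(x)=\|Ax\|$ and to $Q(x)=\|x\|-\theta^\top x$ preserves the equality in law. □

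## Appendix C. Proof of Theorem 3

*Proof.* By Theorem 2, we may work with $\tilde x_n$. Adding the optimality inequalities for $\tilde x_n$ and $\tilde x_{n+1}$ gives
$$
(\rho_{n+1}-\rho_n)\big(\|\tilde x_{n+1}\|-\|\tilde x_n\|\big)\le0 .
$$
Since $\rho_{n+1}>\rho_n$ almost surely, the first relation in (4) follows.

Let $x^*$ be the true optimizer, let $x=\tilde x_n$, and let $\Pi$ be the orthogonal projection onto the direction space of $\mathcal X$. If $x\ne x^*$, put $u=(x-x^*)/\|x-x^*\|$. Optimality of $x^*$ gives $u^\top x^*\ge0$, and hence $u^\top x\ge0$. Optimality of $x$ gives $u^\top\bar x\le u^\top\theta$. The points $x$ and $x^*$ have the same component orthogonal to $u$, so $\|x\|^2-(u^\top x)^2\le v^*$. Combining these facts,
$$
1-\frac{v^*}{\|x\|^2}\le(u^\top\bar x)^2\le(u^\top\theta)^2\le\|\Pi\theta\|^2 .
$$
Thus $\|x\|^2\le v^*/(1-\|\Pi\theta\|^2)$, which also holds when $x=x^*$.

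The variable $\|\Pi\theta\|^2$ has the law of $\chi^2_p/(\chi_p^2+\chi^2_{n+1-p})$. This proves the second relation in (4). If $\mathcal X$ is affine, then $\Pi\bar x=\Pi\theta$ and $\|x\|^2=v^*+\|\Pi x\|^2$, so equality holds. The bound on the mean follows from $\mathbb E[1/\chi_m^2]=1/(m-2)$. □

## Appendix D. Proof of Theorem 6

*Proof.* In case (i), the approximation in Appendix B reduces the claim to polyhedral $g$, since stochastic order is preserved under weak limits. We therefore assume that $g$ is polyhedral.

Let $f\ge0$ be smooth and nonincreasing on $[0,\infty)$, and zero for large arguments. Such functions approximate the indicators of intervals $[0,t]$, so it suffices to show
$$
\int_\Gamma f(r)\,(\pi_{n+1}-\pi_n)\ge0. \tag{D.1}
$$
We bound the integrand below by a divergence whose integral is zero.

*A scalar function.* Let $E_0(t)=e^{-t}$ and $E_j(t)=\int_0^tE_{j-1}$. For $t\ge0$, define
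$$
q(t)=2\int_0^\infty e^{-u^2/2}E_n(ut)\,du=2\sum_{j\ge n}(-1)^{j-n}\frac{c_jt^j}{j!}.
$$
The integral shows that $q$ and its derivatives grow at most polynomially, and that
$$
q^{(j)}\ge0\ \ (j\le n),\qquad q^{(n+1)}\le0,\qquad q^{(j)}(0)=0\ \ (j<n). \tag{D.2}
$$
The series gives $q'=\sum_{j\ge n}(-1)^{j-n}a_j$ and $tq=\sum_{j\ge n}(-1)^{j-n}a_{j+2}$. Hence $tq-q'=a_{n+1}-a_n$. Differentiating $k$ times,
$$
kq^{(k-1)}+tq^{(k)}-q^{(k+1)}=a^{(k)}_{n+1}-a^{(k)}_n . \tag{D.3}
$$
Here and below, terms containing $q^{(-1)}$ are omitted.

*A vector field.* Parametrize $\Gamma$ by $z=x-y\in\mathbb R^d$. This is a bijection, with continuous inverse given by $x=\operatorname{prox}_g(z)$. It is an isometry from each piece $C\times N_C$ onto the polyhedral region $C-N_C$. On that region, $D_zx=P$ and $D_zy=-(I-P)$. Put
$$
\psi_j=f(r)\,r^{-j}\,q^{(j-1)}(\max\{\chi,0\})\,\varphi(y)\qquad(1\le j\le n),
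$$
and $\psi_j=0$ for all other $j$. These functions are locally Lipschitz in $z$ and, by (D.2), vanish where $\chi\le0$. On a region whose cell has dimension $k$, define
$$
G=\psi_k\,Px+\psi_{k+1}\,(I-P)x .
$$

The normal component of $G$ is continuous across the walls between regions. To see this, let a wall have unit normal $e$ and projections $P,P'$ on its two sides. Continuity of $x(z)$ makes the symmetric matrix $P'-P$ vanish on $e^\perp$. It is therefore a multiple of $ee^\top$. The multiple is an integer, by taking traces, and has absolute value at most one.

If $P'=P$, there is nothing to check. Otherwise, after exchanging the sides, $P'=P+ee^\top$. Then $Pe=0$, $P'e=e$, and the dimensions are $k$ and $k+1$. On both sides, $e^\top G=\psi_{k+1}\,e^\top x$.

On the support of $G$, the radius $r$ is bounded above and away from zero. The field and its derivatives have Gaussian decay in $y$. Applying the divergence theorem on each region and cancelling the wall terms gives
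$$
\int_{\mathbb R^d}\operatorname{div}G\,dz=0. \tag{D.4}
$$

*The divergence.* Let $\chi>0$ and $\chi_\perp=\bar x^\top(I-P)y$. We use $\nabla_xr=\bar x$, $\nabla_x\chi=(y-\chi\bar x)/r$, and $\nabla_y\chi=\bar x$. For $k\le n$,
$$
\operatorname{div}(\psi_kPx)=\varphi\, r^{-k}\Big[kJf\,q^{(k-1)}+(1-J)\,rf'q^{(k-1)}+f\,(J\chi-\chi_\perp)\,q^{(k)}\Big]. \tag{D.5}
$$
For $k<n$,
$$
\operatorname{div}\big(\psi_{k+1}(I-P)x\big)=\varphi\, r^{-k}f\Big[\chi_\perp q^{(k)}-Jq^{(k+1)}\Big]. \tag{D.6}
$$
If $k<n$, we add these expressions and use (D.3) and (2):
$$
\operatorname{div}G=f\,(\pi_{n+1}-\pi_n)+\varphi\,r^{1-k}(1-J)f'q^{(k-1)}\ \le\ f\,(\pi_{n+1}-\pi_n).
$$
This covers every cell in case (i).

In case (ii), we have $y\in T^\perp$, so $\chi_\perp=\chi>0$. If $k=n$, the right side of (D.6) is nonnegative by (D.2), while the term itself is absent from $\operatorname{div}G$. The same inequality therefore holds. If $k>n$, both sides are zero. Both sides also vanish almost everywhere on $\{\chi\le0\}$.

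Thus $\operatorname{div}G\le f(\pi_{n+1}-\pi_n)$ almost everywhere, and (D.4) gives (D.1). □
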